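# Forgetting-Factor Thresholds for Two-Layered Forgetting RLS under Exponentially Fading Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layered forgetting recursive least squares (RLS) identifies parameters from a finite experiment by combining directional forgetting (factor $\mu$, no dead zone) with exponential forgetting (factor $\lambda$). This paper asks which pairs $(\mu,\lambda)$ remain usable once the experiment ends and the plant settles. The regressor is assumed to decay, up to a second-order error, like the state of a linear system with poles $a_i$ and spectral radius $r\in(0,1)$. Noise is additive and does not enter the regressor. For every $\mu\in(0,1)$, the decay rates of the stored information are obtained by reverse water-filling over the poles, at an explicit level $\rho$. Apart from finitely many values of $\mu$ and the boundary case for $\lambda$, the estimator converges and has finite noise gain if and only if
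$$1-\mu>\prod_i\min\{1,r^3/|a_i|^2\}\qquad\text{and}\qquad\lambda<(r_\rho/r)^2 .$$
Here $r_\rho$ is the spectral radius after the poles outside the circle of radius $\rho$ are reflected into it. In particular, finite excitation alone does not guarantee convergence for every $\lambda$.

## 1. INTRODUCTION

RLS with exponential forgetting (EF) suffers from windup when persistent excitation (PE) is lost (Goel et al., 2020). The directional forgetting (DF) of Cao and Schwartz (2000) discounts information only along the current regressor, and Lai and Bernstein (2024) gave explicit eigenvalue bounds for it. Both works use a dead zone, which suspends forgetting when the regressor is small.

Tsuruhara and Ito (2025) removed this threshold and added a second layer. Their inner layer builds an augmented regressor matrix by DF, and their outer layer applies EF-RLS to that matrix. They state that finite excitation (FE) keeps the matrix uniformly positive definite, so that the error converges exponentially for every outer factor. Recent continuous-time DF schemes obtain such bounds by also assuming PE on a fixed subspace (Ogri et al., 2026; Manchola et al., 2026).

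However, a finite experiment commonly ends with the input switched off and the regressor tending to zero. The DF term is unchanged when the regressor is rescaled, so forgetting then continues at full strength. The outer layer must extract the parameters before the inner layer erases them. To our knowledge, the outcome of this competition has not been determined.

This paper determines it in terms of the poles of the settling plant. Theorem 1 gives the exponential rate of every eigenvalue of the augmented regressor matrix. Theorem 2 gives the critical outer factor and the exact convergence rate, for $\mu$ below an explicit limit and outside a finite set. The critical factor depends on the pole nearest to a certain circle, and it can be strictly larger than the eigenvalues suggest. Theorem 3 gives the critical inner factor for bounded noise. Repeated poles and smooth nonlinear plants are allowed. The results show that the convergence statement of Tsuruhara and Ito needs an additional hypothesis.

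The proofs borrow three classical ideas:

- comparison for order-preserving homogeneous maps (Lemmens and Nussbaum, 2012);
- the mirrored poles of minimum-energy control (Kwakernaak and Sivan, 1972);
- trace potentials for quasi-Newton updates (Byrd and Nocedal, 1989).

The inverse DF update also has the weights of Tyler's (1987) scatter estimator. Escape to infinity in related scaling problems, with fixed data, was studied by Hirai and Sakabe (2024).

## 2. Problem Formulation and Preliminaries

Let $y_{k+1}=\phi_k^T\theta+v_k$, where $\theta\in\mathbb R^n$ is unknown and $(\phi_k)$ is a given bounded sequence, unaffected by the noise $v$. Put $m_k=\sqrt{1+|\phi_k|^2}$ and $\psi_k=\phi_k/m_k$. For $\mu,\lambda\in(0,1)$, the estimator of Tsuruhara and Ito is
$$\Omega_{k+1}=(I-\mu\Pi_k)\Omega_k+\psi_k\psi_k^T,\qquad M_{k+1}=(I-\mu\Pi_k)M_k+\psi_ky_{k+1}/m_k,$$
$$R_{k+1}=\lambda R_k+\Omega_k^2,\qquad \hat\theta_{k+1}=\hat\theta_k-R_{k+1}^{-1}\Omega_k(\Omega_k\hat\theta_k-M_k),$$
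with $\Omega_0=0$, $M_0=0$ and $R_0>0$. Here
$$\Pi_k=\Omega_k\phi_k\phi_k^T/q_k,\qquad q_k=\phi_k^T\Omega_k\phi_k,$$
except that $\Pi_k=0$ if $\phi_k=0$ or $\phi_k\notin\operatorname{range}\Omega_k$.

The FE condition means that the vectors $\phi_k$ span $\mathbb R^n$. By Cauchy–Schwarz, $\Omega_{k+1}\ge(1-\mu)\Omega_k+\psi_k\psi_k^T$. Hence FE gives $\Omega_k>0$ from some step $k_e$ on.

Let $\tilde\theta_k=\hat\theta_k-\theta$ and $e_k=M_k-\Omega_k\theta$. Then $e_0=0$ and $e_{k+1}=(I-\mu\Pi_k)e_k+\psi_kv_k/m_k$. Since $R_{k+1}\tilde\theta_{k+1}=\lambda R_k\tilde\theta_k+\Omega_ke_k$, we have
$$G_k\tilde\theta_k=R_0\tilde\theta_0+\sum_{i<k}\lambda^{-i-1}\Omega_ie_i,\qquad G_k:=R_0+\sum_{i<k}\lambda^{-i-1}\Omega_i^2. \tag{1}$$

**Definition 1.** The estimator is *convergent* if $\tilde\theta_k\to0$ for $v=0$ and every $\tilde\theta_0$, that is, if $G_k^{-1}\to0$. It is *robust* if, in addition, there is $\gamma<\infty$ such that $\sup_k|\tilde\theta_k|\le\gamma\|v\|_\infty$ whenever $\tilde\theta_0=0$.

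We write $\operatorname{gr}(x_k)=\limsup_k\|x_k\|^{1/k}$, and $x_k\doteq s^k$ if $\|x_k\|^{1/k}\to s$. The symbol $\lesssim$ denotes an inequality up to a positive constant for all large $k$, in the semidefinite order for matrices.

**Assumption 1.** The FE condition holds, and
$$\phi_k=CA^kb+\delta_k,\qquad\operatorname{gr}(\delta_k)\le r^2 .$$
Here $A\in\mathbb R^{d\times d}$, the pair $(A,b)$ is controllable, and $C$ has rank $d\ge1$. The eigenvalues of $A$, with multiplicity, satisfy $1>r=|a_1|\ge\dots\ge|a_d|>0$.

Any finite initial experiment is absorbed in $\delta_k$. By controllability, no left eigenvector of $A$ annihilates $b$. Hence $|\phi_k|\gtrsim r^k$ and $\phi_k\doteq r^k$. Fix $k_0\ge k_e$ such that $\phi_k\ne0$ for $k\ge k_0$.

**Remark 1.** The remainder $\delta_k$ accommodates nonlinear plants. Let $x_{k+1}=f(x_k)\to0$ and $\phi_k=\varphi(x_k)$ for large $k$, where $f$ and $\varphi$ are $C^2$ and vanish at $0$. Suppose that $F=f'(0)$ is Schur stable, $\varphi'(0)$ is injective, and $r=\operatorname{gr}(x_k)>0$. Then $\operatorname{gr}(x_{k+1}-Fx_k)\le r^2$. Apply variation of constants, summing from infinity on the modes of modulus greater than $r^2$. This gives $\operatorname{gr}(x_k-F^kb)\le r^2$ for some $b$ in the span of those modes. Restricting $F$ to the span of the vectors $F^kb$ yields the required form.

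**Problem Formulation.** Under Assumption 1, find the pairs $(\mu,\lambda)$ for which the estimator is robust, and find its noise-free convergence rate there.

The answer involves the function
$$\Gamma(t)=\prod_{i=1}^d\min\{1,t^2/|a_i|^2\},$$
which increases strictly from $0$ to $1$ on $[0,r]$. Define $\rho_0$ by $\Gamma(\rho_0)=1-\mu$, and set
$$\rho=\max\{\rho_0,r^2\},\qquad r_\rho=\max_{i\le d}\min\Big\{|a_i|,\frac{\rho^2}{|a_i|}\Big\},\qquad\lambda^*=\Big(\frac{r_\rho}{r}\Big)^2,$$
$$\mu^*=1-\Gamma(r^{3/2}),\qquad\mu_s=1-\Gamma(r^2).$$
Thus $\mu<\mu^*$ means $\rho>r^{3/2}$, and $\mu<\mu_s$ means $\rho>r^2$.

## 3. Analysis of the inner layer

Assumption 1 holds throughout this section.

### 3.1 Decay of the augmented regressor matrix

For $W>0$ and $\beta\ne0$, let
$$D_\beta(W)=W-\mu\frac{W\beta\beta^TW}{\beta^TW\beta},\qquad c=\frac{\mu}{1-\mu}.$$
Then $\Omega_{k+1}=D_{\phi_k}(\Omega_k)+\psi_k\psi_k^T$ for $k\ge k_0$.

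**Lemma 1.** The map $D_\beta$ is order preserving, homogeneous of degree one, and nonincreasing in $\mu$. Moreover,
$$D_\beta(W)^{-1}=W^{-1}+c\,\frac{\beta\beta^T}{\beta^TW\beta}. \tag{2}$$

**Proof.** The first assertions follow from
$$x^TD_\beta(W)x=(1-\mu)x^TWx+\mu\min_\tau(x-\tau\beta)^TW(x-\tau\beta).$$
Equation (2) is the matrix inversion lemma. ∎

We next introduce moving coordinates. Fix $t\in(r^2,r)$ different from every $|a_i|$. Choose the state basis so that
$$A/t=\operatorname{diag}(S,S_2),\qquad b=(b_1,b_2),\qquad C=[T_1\ C_2],$$
where the eigenvalues of $S$ lie outside the unit circle and those of $S_2$ lie inside it. Append columns to $C_2$ to obtain $T_2$ with $[T_1\ T_2]$ invertible, and write $C_2=T_2E$. Empty blocks are omitted. Define
$$\Sigma=\operatorname{diag}(S,I),\qquad U_k=[T_1\ T_2]\Sigma^k,$$
$$W_k=U_k^T\Omega_kU_k,\qquad\beta_k=t^{-k}U_k^{-1}\phi_k,\qquad h_k=U_k^T\psi_k .$$
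Then $q_k=t^{2k}\beta_k^TW_k\beta_k$, and
$$W_{k+1}=F_k(W_k):=\Sigma^T\big(D_{\beta_k}(W_k)+h_kh_k^T\big)\Sigma. \tag{3}$$
The matrices $U_k^{-1}$ are bounded, $U_k\doteq(r/t)^k$, and
$$\beta_k=(b_1,\;ES_2^kb_2)+t^{-k}U_k^{-1}\delta_k,\qquad\operatorname{gr}(h_k)\le r^2/t<1. \tag{4}$$
In particular, $\beta_k\to\beta_*:=(b_1,0)$ exponentially. Finally, let
$$X=\sum_{j\ge1}S^{-j}b_1b_1^T(S^{-j})^T>0,\qquad W_*=\operatorname{diag}(X^{-1},I).$$

**Lemma 2.** If $t\ge\rho_0$, then $W_k\lesssim I$. If $t\le\rho_0$, then $W_k\gtrsim I$.

**Proof.** Taking determinants in $SXS^T=X+b_1b_1^T$ gives
$$1+b_1^TX^{-1}b_1=(\det S)^2=1/\Gamma(t).$$
If $\mu=1-\Gamma(t)$, then $b_1^TX^{-1}b_1=c$, and (2) yields
$$\Sigma^TD_{\beta_*}(W_*)\Sigma=W_*. \tag{5}$$

If $t\ge\rho_0$, then $\mu\ge1-\Gamma(t)$, so (5) holds with $\le$ by Lemma 1. By (4), $F_k(W_*)\le(1+\epsilon_k)W_*$ for a summable sequence $\epsilon_k\ge0$. For $\alpha\ge1$, the inequality $W_k\le\alpha W_*$ therefore implies
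$$W_{k+1}\le\alpha F_k(W_*)\le\alpha(1+\epsilon_k)W_* .$$
The product of the factors $1+\epsilon_k$ converges, which proves the first claim. For $t\le\rho_0$, reverse the inequalities, take $\alpha\le1$, and use $1-\epsilon_k$. ∎

**Theorem 1.** Under Assumption 1, the following hold for every $\mu\in(0,1)$.

(a) For $i\le d$, the $i$th smallest eigenvalue of $\Omega_k$ is $\doteq\min\{1,\rho^2/|a_i|^2\}^k$. The remaining eigenvalues are $\doteq1^k$.

(b) The inner gain $K_k=\Omega_{k+1}^{-1}\psi_k$ satisfies $K_k\doteq(r^3/\rho^2)^k$.

**Proof.** We prove (a) together with $q_k\doteq\rho^{2k}$. By Yamamoto (1967), the $k$th root of the $i$th largest singular value of a matrix power $B^k$ tends to the $i$th largest eigenvalue modulus of $B$. The singular values of $U_k$ therefore have rates $\max\{1,|a_i|/t\}$ for $i\le d$, and rate $1$ otherwise. Lemma 2 with $t\downarrow\rho$ gives all the upper bounds. If $\rho>r^2$, Lemma 2 with $t\uparrow\rho$ gives the lower bounds.

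Suppose that $\rho=r^2$. We first adapt the lower bound of Lai and Bernstein (2024). Choose $\alpha>0$ such that $\Omega_{k_0}\ge\alpha r^{2k_0}I$ and $|\psi_k|^2\ge\alpha r^{2k}$ for $k\ge k_0$. Since
$$D_{\phi_k}(\alpha r^{2k}I)+\psi_k\psi_k^T\ge\alpha r^{2k}I,$$
induction gives $\Omega_k\ge\alpha r^{2k}I$. Hence $q_k\gtrsim r^{4k}$.

Now take $t>r^2$. We have $\phi_j=t^jU_k\Sigma^{j-k}\beta_j$, and $\Sigma^{j-k}\beta_j$ is bounded for $j\le k$. By (2),
$$\Omega_k^{-1}\le\Omega_{k_0}^{-1}+c\sum_{j=k_0}^{k-1}\frac{\phi_j\phi_j^T}{q_j}\lesssim k\,(t/r^2)^{2k}U_kU_k^T .$$
Letting $t\downarrow r^2$ completes (a).

For (b), the upper bound is $|K_k|\le\|\Omega_{k+1}^{-1}\|\,|\psi_k|$. For the lower bound, write $\psi_k^TK_k=p_k/(1+p_k)$, where
$$p_k=\psi_k^TD_{\phi_k}(\Omega_k)^{-1}\psi_k\ge c\,(\psi_k^T\phi_k)^2/q_k\doteq(r^4/\rho^2)^k .$$
Since $r^4/\rho^2\le1$, the claim follows from $|K_k|\ge\psi_k^TK_k/|\psi_k|$. ∎

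**Remark 2.** For $\mu\le\mu_s$, the level $\rho$ solves
$$\sum_i\big(\log|a_i|^2-\log\rho^2\big)_+=\log\frac1{1-\mu}.$$
This is reverse water-filling. Each DF step removes a fixed amount of log-determinant, and the modes above the level share the loss. Beyond $\mu_s$, the incoming data hold the level at $r^2$.

**Remark 3.** A dead zone $|\psi_k|\le\varepsilon$ for the inner update eventually freezes $\Omega_k$, and so restores convergence for every $\lambda$ when $\varepsilon$ is small. Lai and Bernstein (2024) bound the smallest eigenvalue below by a multiple of $\varepsilon^2$. Under Assumption 1, its final value as $\varepsilon\to0$ is in fact
$$\varepsilon^{p+o(1)},\qquad p=2\log(\rho/r)/\log r .$$
Indeed, the runs with and without the dead zone agree until a step $k\sim\log\varepsilon/\log r$. Only $o(k)$ updates follow, and they add at most $e^{o(k)}r^{2k}I\le e^{o(k)}\Omega_k$. The exponent $2$ is thus attained exactly when $\mu\ge\mu_s$.

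### 3.2 The direction of forgetting

The outer layer also responds to the rotation of the eigenvectors of $\Omega_k$. We study this under one further hypothesis.

**Assumption 2.** The level $\rho$ differs from every $|a_i|$. In addition, either $\mu<\mu^*$, or $\mu<\mu_s$ and $\delta_k=0$ for all large $k$.

Take $t=\rho=\rho_0$ in the moving coordinates. By Lemma 2, $I\lesssim W_k\lesssim I$. Let $\sigma_1$ and $\sigma_2$ be the spectral radii of $S^{-1}$ and $S_2$, with $\sigma_2=0$ if $S_2$ is empty. Put
$$\sigma=\max\{\sigma_1,\sigma_2\}=r_\rho/\rho<1 .$$
Assumption 2 gives
$$r<\rho/r\le\sigma_1,\qquad\operatorname{gr}(\rho^{-k}\delta_k)<\sigma_1. \tag{6}$$
Define
$$g_k=\frac{\Omega_k\phi_k}{\sqrt{q_k}},\qquad\omega_k=\sqrt{\beta_k^TW_k\beta_k},\qquad u_k=\frac{W_k\beta_k}{\omega_k^2}.$$
Then $1\lesssim\omega_k\lesssim1$, and
$$U_k^Tg_k=\omega_ku_k,\qquad\Omega_k-\Omega_{k+1}=\mu g_kg_k^T-\psi_k\psi_k^T. \tag{7}$$
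Also let $u=X^{-1}b_1/c$, $u_*=(u,0)$ and $L=(I-\mu b_1u^T)S$.

**Lemma 3.** Under Assumption 2, $u_k\to u_*$, the matrix $L$ is similar to $S^{-1}$, and $u^Tx\ne0$ for every complex eigenvector $x$ of $S$.

**Proof.** For $W>0$, put $w=W\beta_*/(\beta_*^TW\beta_*)$. We have
$$\Sigma W_*^{-1}\Sigma^T=W_*^{-1}+\beta_*\beta_*^T,\qquad W_*^{-1}u_*=\beta_*/c,\qquad\beta_*^Tw=\beta_*^Tu_*=1 .$$
Consequently,
$$\begin{aligned}\operatorname{tr}\big[W_*^{-1}\Sigma^TD_{\beta_*}(W)\Sigma\big]-\operatorname{tr}\big[W_*^{-1}W\big]&=-\mu(\beta_*^TW\beta_*)\big(w^TW_*^{-1}w-1/c\big)\\&=-\mu(\beta_*^TW\beta_*)(w-u_*)^TW_*^{-1}(w-u_*).\end{aligned}$$
By (3) and (4), $W_{k+1}-\Sigma^TD_{\beta_*}(W_k)\Sigma$ is absolutely summable. Summing the identity along $W=W_k$ shows that $w\to u_*$. Since $\beta_k\to\beta_*$, also $u_k\to u_*$.

The first block of (5) reads $S^TX^{-1}L=X^{-1}$, so $L=X(S^{-1})^TX^{-1}$. Finally, if $Sx=sx$ and $u^Tx=0$, then $Lx=sx$. This is impossible because $|s|>1$. ∎

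Let $Z_k$ and $N_k$ denote the lower left and lower right blocks of $W_k$. Subscripts $1$ and $2$ denote the two blocks of a vector.

**Lemma 4.** Under Assumption 2, $\operatorname{gr}(Z_k)\le\sigma$ and $|g_k|\gtrsim\sigma^k$.

**Proof.** Put $z_k=Z_k\beta_{1,k}+N_k\beta_{2,k}=\omega_kT_2^Tg_k$. Equation (3) gives
$$Z_{k+1}=Z_kL_k-\mu N_k\beta_{2,k}u_{1,k}^TS+h_{2,k}h_{1,k}^TS, \tag{8}$$
$$N_{k+1}=N_k-\mu z_kz_k^T/\omega_k^2+h_{2,k}h_{2,k}^T,$$
where $L_k=(I-\mu\beta_{1,k}u_{1,k}^T)S\to L$.

For each $\epsilon>0$, products of $j$ consecutive matrices $L_k$ are uniformly $O((\sigma_1+\epsilon)^j)$, by Lemma 3. Moreover, $\operatorname{gr}(h_{2,k})\le r$, and $\operatorname{gr}(\beta_{2,k})\le\sigma$ by (4) and (6). Hence $\operatorname{gr}(Z_k)\le\sigma$ and $\operatorname{gr}(z_k)\le\sigma$. It follows that $N_k$ converges to some $N>0$.

Take an eigenvector $x$ of $S$ whose eigenvalue has modulus $1/\sigma_1$. By (7) and Lemma 3,
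$$|g_k^TT_1x|=\sigma_1^k\,\omega_k|u_{1,k}^Tx|\gtrsim\sigma_1^k .$$
This proves the lower bound if $\sigma_1\ge\sigma_2$.

Suppose that $\sigma_2>\sigma_1$. Let $J$ be the spectral block of $S_2$ for the eigenvalues of modulus $\sigma_2$. Up to a term with $\operatorname{gr}<\sigma_2$, we have $\beta_{2,k}=E'J^kb_3$, where $E'$ is injective and $(J,b_3)$ is controllable. Unrolling (8) gives $z_k=H_kJ^kb_3$ up to another such term, where
$$H_k=N_kE'-\mu\sum_{j=1}^{k-k_0}\big(u_{1,k-j}^TSL_{k-j+1}\cdots L_{k-1}\beta_{1,k}\big)N_{k-j}E'J^{-j}.$$
The $j$th summand is uniformly $O\big(((\sigma_1+\epsilon)/(\sigma_2-\epsilon))^j\big)$. Dominated convergence yields $H_k\to NE'H(J)$, where, for $|\zeta|>\sigma_1$,
$$H(\zeta)=1-\mu u^TS(\zeta I-L)^{-1}b_1=\frac{\det(\zeta I-S)}{\det(\zeta I-L)} .$$
This function has no zero in $\sigma_1<|\zeta|<1$, so $H(J)$ is invertible. Since $|J^kb_3|\gtrsim\sigma_2^k$, we conclude that $|g_k|\gtrsim|z_k|\gtrsim\sigma_2^k$. ∎

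## 4. Stability analysis and discussion

We begin with the noise-free case, in which $\tilde\theta_k=G_k^{-1}R_0\tilde\theta_0$.

**Theorem 2.** Let Assumption 1 hold.

(a) Under Assumption 2,
$$G_k^{-1}\doteq\min\{1,\lambda/\lambda^*\}^k .$$
Thus the estimator converges exponentially if $\lambda<\lambda^*$. If $\lambda>\lambda^*$, the noise-free error has a nonzero limit for every $\tilde\theta_0$ outside a proper subspace.

(b) For every $\mu\in(0,1)$, the estimator is convergent if $\lambda<(\rho/r)^4$, and is not convergent if $\lambda>(\rho/r)^2$.

**Proof.** (a) The matrix $U_k^T\Omega_kT_1S^k$ is the first block column of $W_k$. Therefore $T_1^T\Omega_kT_1S^k$ is $(S^{-k})^T$ times a bounded matrix, and $T_2^T\Omega_kT_1S^k=Z_k$. By Lemma 4,
$$\operatorname{gr}(\Omega_kT_1S^k)\le\sigma. \tag{9}$$
Let $x$ be an eigenvector of $S$ whose eigenvalue has modulus $r/\rho$. Then
$$\operatorname{gr}(\Omega_kT_1x)\le\sigma\rho/r=\sqrt{\lambda^*}.$$
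Hence $(T_1x)^*G_k(T_1x)$ has rate at most $\max\{1,\lambda^*/\lambda\}$, and it is bounded if $\lambda>\lambda^*$. In that case the nonincreasing sequence $G_k^{-1}$ has a nonzero limit.

For the opposite bound, we show that, uniformly in $x\in\mathbb R^n$,
$$\max_{0\le j\le d}|\Omega_{k+j}x|\gtrsim\sigma^k|U_k^{-1}x|. \tag{10}$$
Normalize $\xi=U_k^{-1}x$ to unit length. If $|\xi_2|\ge1/2$, then $T_2^T\Omega_kx=Z_k\xi_1+N_k\xi_2$ is bounded away from zero for large $k$, and (10) holds.

Otherwise $|\xi_1|\ge1/2$. For $0\le j<d$, equation (7) and Lemma 3 give
$$g_{k+j}^Tx=\omega_{k+j}\big(u^TS^{-j}\xi_1+o(1)\big).$$
The pair $(u^T,S^{-1})$ is observable by Lemma 3. Hence $|g_{k+j}^Tx|$ exceeds a fixed positive constant for at least one such $j$. For that $j$,
$$(\Omega_{k+j}-\Omega_{k+j+1})x=\mu g_{k+j}(g_{k+j}^Tx)-\psi_{k+j}\big(h_{k+j}^T\Sigma^{-j}\xi\big).$$
The first term has norm $\gtrsim\sigma^k$ by Lemma 4. The second is $o(\sigma^k)$ by (6). This proves (10).

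It follows that
$$G_{k+d+1}\gtrsim\lambda^{-k}\sigma^{2k}\|U_k\|^{-2}I,$$
and the scalar factor is $\doteq(\lambda^*/\lambda)^k$. Together with $G_k\ge R_0$, this proves (a).

(b) By Theorem 1, the smallest eigenvalue of $\Omega_k^2$ is $\doteq(\rho/r)^{4k}$, which gives the first claim. For the second, choose an admissible $t>\rho$ with $(t/r)^2<\lambda$. Let $x$ be an eigenvector of $S$ whose eigenvalue has modulus $r/t$. Since $\Omega_k$ is bounded, Lemma 2 gives
$$|\Omega_kT_1x|^2\lesssim(T_1x)^*\Omega_k(T_1x)\lesssim(t/r)^{2k}.$$
Hence $G_k$ is bounded on $T_1x$. ∎

**Remark 4.** The ratio $r_\rho/\rho$ is set by the pole nearest to the circle $|z|=\rho$ on a logarithmic scale. If that pole is strictly nearer than the dominant one, then $\lambda^*>(\rho/r)^4$. The outer layer then converges in a range where $\lambda^{-k}$ times the smallest eigenvalue of $\Omega_k^2$ tends to zero. The additional information comes from the rotation of the weak direction between steps.

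We now add noise. Put $\eta_k=\Omega_k^{-1}e_k$ for $k\ge k_0$. Since $(I-\mu\Pi_k)\Omega_k=\Omega_{k+1}-\psi_k\psi_k^T$,
$$\eta_{k+1}=\eta_k+K_k\nu_k,\qquad\nu_k=v_k/m_k-\psi_k^T\eta_k. \tag{11}$$

**Theorem 3.** Let Assumption 1 hold.

(a) If $\mu>\mu^*$, the estimator is not robust for any $\lambda\in(0,1)$.

(b) Let $\mu<\mu^*$, and suppose that $\rho\ne|a_i|$ for all $i$. The estimator is not convergent if $\lambda>\lambda^*$, and is robust if $\lambda<\lambda^*$. In the latter case, for every bounded noise and every initial estimate, $\hat\theta_k$ converges exponentially to a point within $\gamma\|v\|_\infty$ of $\theta$.

**Proof.** (a) Suppose that the estimator is robust, and take $\tilde\theta_0=0$. For $j>k_0$, define
$$\Phi_{i,j}=(I-K_{i-1}\psi_{i-1}^T)\cdots(I-K_j\psi_j^T),\qquad B_{k,j}=G_k^{-1}\sum_{i=j}^{k-1}\lambda^{-i-1}\Omega_i^2\Phi_{i,j},$$
with $\Phi_{j,j}=I$.

First apply the noise $v_i=\phi_i^Tx$ for $i\ge j$, with $v_i=0$ earlier. By (11), $\eta_i=(I-\Phi_{i,j})x$ for $i\ge j$. By (1),
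$$\tilde\theta_k=(I-G_k^{-1}G_j-B_{k,j})x .$$
Take $j$ so large that $\gamma\sup_{i\ge j}|\phi_i|\le1/4$, and then $k$ so large that $\|G_k^{-1}G_j\|\le1/4$. Since $x$ is arbitrary, $\|I-B_{k,j}\|\le1/2$.

Next apply a unit noise pulse at step $j-1$. It gives $\tilde\theta_k=B_{k,j}K_{j-1}/m_{j-1}$, so $|K_{j-1}|\le2\gamma m_{j-1}$ for all large $j$. However, $\mu>\mu^*$ means $r^3/\rho^2>1$. This contradicts Theorem 1(b).

(b) Assumption 2 holds, so Theorem 2 settles convergence. Let $\lambda<\lambda^*$ and $\kappa=r^3/\rho^2<1$, and fix $\kappa_1\in(\kappa,1)$. By Theorem 1(b), $\sum_k|K_k|<\infty$. Gronwall's inequality applied to (11) shows that $\eta_k$ and $\nu_k$ are uniformly $O(\|v\|_\infty)$. Hence $\eta_k$ converges to a limit $\eta_\infty=O(\|v\|_\infty)$.

We claim that, uniformly for $k_0\le i\le j$,
$$|\Omega_iK_j|=O\big((\lambda^*)^{i/2}\kappa_1^j\big). \tag{12}$$
Write $K_j=T_1S^{j+1}\xi_{1,j}+T_2\xi_{2,j}$, so that $W_{j+1}\xi_j=\Sigma^Th_j$. Then $\operatorname{gr}(\xi_{1,j})\le r^2/\rho$. The second block row is
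$$N_{j+1}\xi_{2,j}=h_{2,j}-Z_{j+1}\xi_{1,j}.$$
By (6) and Lemma 4, it gives $\operatorname{gr}(\xi_{2,j})\le\sigma r^2/\rho=\sqrt{\lambda^*}\,\kappa$. Factor $\Omega_iT_1S^{j+1}=(\Omega_iT_1S^i)S^{j+1-i}$ and use (9). For each $\epsilon>0$, up to a constant depending on $\epsilon$, the quantity $|\Omega_iK_j|$ is at most
$$e^{\epsilon j}\Big[\sigma^i(r/\rho)^{j-i}(r^2/\rho)^j+\big(\sqrt{\lambda^*}\,\kappa\big)^j\Big]\le2e^{\epsilon j}(\lambda^*)^{i/2}\kappa^j .$$
This proves (12).

For $i\ge k_0$, we have $e_i-\Omega_i\eta_\infty=-\sum_{j\ge i}\Omega_iK_j\nu_j$. Therefore
$$|e_i-\Omega_i\eta_\infty|=O\big((\lambda^*)^{i/2}\kappa_1^i\|v\|_\infty\big).$$
Enlarging the constant covers $i<k_0$, because each $e_i$ is linear in finitely many noise values. By (1),
$$G_k(\tilde\theta_k-\eta_\infty)=R_0(\tilde\theta_0-\eta_\infty)+\sum_{i<k}\lambda^{-i-1}\Omega_i(e_i-\Omega_i\eta_\infty).$$
The inequality $\lambda^{-i-1}\Omega_i^2\le G_k$ gives $\|G_k^{-1/2}\Omega_i\|\le\lambda^{(i+1)/2}$. Thus $|\tilde\theta_k-\eta_\infty|$ is at most a constant times
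$$\|G_k^{-1}\|\,|\tilde\theta_0-\eta_\infty|+\|v\|_\infty\,\|G_k^{-1}\|^{1/2}\sum_{i<k}\big(\kappa_1\sqrt{\lambda^*/\lambda}\big)^i .$$
By Theorem 2(a), both coefficients tend to zero exponentially, at a rate at most $\max\{\sqrt{\lambda/\lambda^*},\kappa_1\}<1$. The remaining assertions follow. ∎

Theorem 3 leaves undecided only the boundary $\lambda=\lambda^*$ and at most $d$ values of $\mu$. It also shows, with Theorem 2, what can be guaranteed from FE alone.

**Corollary 1.** The estimator is convergent for every bounded FE regressor if and only if $\lambda\le(1-\mu)^2$. No pair $(\mu,\lambda)\in(0,1)^2$ is robust for every such regressor.

**Proof.** Since $\Omega_k\gtrsim(1-\mu)^kI$, the condition $\lambda\le(1-\mu)^2$ gives $G_k\gtrsim kI$. Conversely, let the first $n$ regressors form a basis, and let $\phi_k=a^kx$ afterwards, with $x\ne0$ and $0<a<1$. If $a^2<1-\mu$, then Assumption 2 holds and $\lambda^*=(1-\mu)^2$, so Theorem 2(a) applies. If instead $a>1-\mu$, then $\mu>\mu^*=1-a$, and Theorem 3(a) applies. ∎

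## 5. Examples

### 5.1 Conditions

All values below are evaluated from the formulas. In each case an input provides FE and is then set to zero, with all the listed modes present in the free response.

**Case (i).** The plants are the three mass-spring-damper models of Tsuruhara and Ito (2025), for which $n=4$ and $d=2$. For these ARX models, the noise statements concern errors in $y_{k+1}$ with the regressor held fixed.

**Case (ii).** The regressor is the state of an $n$-stage Laguerre filter driven by the input, with pole $a$, $0<|a|<1$. Output noise does not enter this regressor, and $A$ is a single Jordan block.

### 5.2 Results and discussion

For any two poles and $\mu<\mu_s$, considering $\rho\ge|a_2|$ and $\rho<|a_2|$ separately gives
$$\lambda^*=\operatorname{median}\big\{(1-\mu)^2,\ |a_2/a_1|^2,\ 1-\mu\big\}.$$
Thus $\lambda^*$ can have a plateau. For poles $0.9$ and $0.87$, it equals about $0.934$ throughout $0.034\le\mu\le0.065$.

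Case (i) gives the following values.

| Plant | Poles | $\mu^*$ | $\lambda^*$ for $\mu<\mu_s$ |
|---|---|---|---|
| (a) | complex, $r^2=0.8187$ | $0.181$ | $1-\mu$ |
| (b) | complex, $r^2=0.9980$ | $0.002$ | $1-\mu$ |
| (c) | $0.990$ and $0.137$ | $0.010$ | $(1-\mu)^2$ |

Tsuruhara and Ito use $\mu=0.99$, for which $\rho=r^2$ on all three plants. By Theorem 2(b), their choice $\lambda=0.99$ is not convergent on plants (a) and (c), even without noise. Their choice $\lambda=0.01$ is convergent on all three, but its noise gain is infinite by Theorem 3(a). This does not conflict with their simulations, in which the sinusoidal input stays on.

In Case (ii), the thresholds are
$$\mu^*=1-|a|^n,\qquad\lambda^*=(1-\mu)^{2/n}\quad(\mu<\mu^*).$$
A pole closer to the unit circle therefore tolerates less inner forgetting, although its excitation lasts longer.

## 6. CONCLUSIONS

For regressors satisfying Assumption 1, the poles determine how two-layered forgetting RLS behaves after an experiment ends. The inner layer loses information by reverse water-filling. Apart from finitely many values of $\mu$ and the boundary $\lambda=\lambda^*$, the estimator is convergent with finite noise gain exactly when $\mu<\mu^*$ and $\lambda<\lambda^*$. Those exceptional cases remain open in general. Where Assumption 2 fails, the noise-free threshold is only bracketed, by Theorem 2(b). Noise that feeds back into the regressor is not covered.
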